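# Iterative Shrinkage for Affine Heaviside Composite Optimization without Sign Invariance: Local Optimality and a Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the iterative decomposed shrinkage algorithm of Zheng, Liu, Wang and Pang for optimization problems with mixed-signed Heaviside terms. Their convergence theorems concern accumulation points and impose sign conditions at those points. Without such conditions, and for a piecewise concave stand-alone objective, we show that every accumulation point locally maximizes the upper semicontinuous hull of the problem. It solves the given problem locally if and only if it is feasible and attains the limit of the objective values. We then ask which shrinkage sequences $\{\varepsilon_\nu\}$ make the iterates converge. With one acceptance test added to the algorithm, convergence holds on all instances if and only if $\varepsilon_\nu=O(1/\nu)$. Without the test this condition remains necessary, and $\varepsilon_\nu=O(1/(\nu\log\log\nu))$ is sufficient. For polyhedral data the iterates converge for every shrinkage sequence, and the limit is a local maximizer exactly when the iterates are eventually constant.

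## 1 Introduction

The subject of this paper is the maximization of an affine combination of Heaviside composite functions under constraints of the same form. When the coefficients have both signs, the objective need not be upper semicontinuous (u.s.c.) and the feasible set need not be closed. A sequence of feasible points with increasing objective values can then have a limit that is infeasible or inferior.

Semicontinuous problems of this type were analyzed in [2], and the mixed-signed problem, abbreviated A-HSCOP, in [3]. The progressive integer programming (PIP) method, which solves integer programs with some binary variables fixed, was introduced in [4] for nonnegative coefficients. It has since been applied to policy learning [5] and clustering [6]. Zheng, Liu, Wang and Pang [1] combined it with a shrinking approximation and a decomposition in the style of [7], obtaining the iterative decomposed shrinkage algorithm (IDSA).

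Theorem 6 of [1] asserts that an accumulation point of the full integer programming (IP) version of IDSA is a local maximizer if it satisfies a local sign-invariance condition. Theorem 7 treats the PIP version. It requires that no negatively weighted inner function vanish at the point and that all active affine pieces be unique. These results do not say what happens when their conditions fail, or whether the iterates converge. We know of no later work that answers either question.

We view IDSA as a proximal method on finitely many moving convex sets, and we borrow several ideas from that literature. Localizing a Fejér argument to the pieces active at an accumulation point is known for fixed finite unions of convex sets or functions [8, 9]. Proximal steps on a changing approximation are the subject of the diagonal methods in [10, 11, 12]. Finite termination on a fixed polyhedral problem is classical [13], and oscillating convex counterexamples appear in [14]. To our knowledge, the threshold $\varepsilon_\nu=O(1/\nu)$ and the moving comparison point used to prove it are new.

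### 1.1 Problem formulation and an outline of the results

The A-HSCOP is

$$
\begin{array}{ll}
\underset{x\in P}{\text{maximize}} & \theta(x)\triangleq c(x)+\displaystyle\sum_{j=1}^{J_0}\psi_{0j}\mathbf 1_{[0,\infty)}(\phi_{0j}(x))\\
\text{subject to} & A_{i\bullet}x+\displaystyle\sum_{j=1}^{J_i}\psi_{ij}\mathbf 1_{[0,\infty)}(\phi_{ij}(x))\ge\eta_i,\quad i=1,\dots,I,
\end{array}\tag{1}
$$

where $\psi_{ij}\ne0$ and

$$
\phi_{ij}(x)=\max_{1\le k\le K_{ij}}\big[(a_{ij}^k)^\top x+\alpha_{ij}^k\big]+\min_{1\le \ell\le L_{ij}}\big[(b_{ij}^\ell)^\top x+\beta_{ij}^\ell\big].\tag{2}
$$

Throughout, $P\subset\mathbb R^n$ is compact and convex with diameter $D$, and $c=\max_{1\le q\le Q}c_q$ with each $c_q$ continuous on $P$. We call $c$ *piecewise concave* if every $c_q$ is concave. This class contains the continuous concave functions and all piecewise affine (PA) functions.

Let $f$ equal $\theta$ on the feasible set of (1) and $-\infty$ elsewhere. Its *u.s.c. hull* $\bar f$ is the smallest u.s.c. function above $f$. As in [1], a point $\bar x$ satisfies *local sign invariance* (LSI) if $\phi_{ij}\ge0$ near $\bar x$ whenever $\psi_{ij}<0$ and $\phi_{ij}(\bar x)=0$.

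The following results cover both versions of IDSA, for piecewise concave $c$.

- **Local optimality.** Every accumulation point locally maximizes $\bar f$. LSI is replaced by a necessary and sufficient condition, and active pieces need not be unique (Theorem 3).
- **Convergence.** With an acceptance test, the whole sequence converges if $\varepsilon_\nu=O(1/\nu)$. Without the test, slightly faster shrinkage suffices, as does LSI (Theorem 5).
- **Sharpness.** Every shrinkage sequence that is not $O(1/\nu)$ fails on an instance with two variables and one Heaviside term (Theorem 6).
- **Polyhedral problems.** The iterates have finite length, and local optimality of their limit is equivalent to finite termination (Theorem 7).

Section 2 describes $\bar f$ through convex cells. Section 3 presents the algorithm and analyzes its accumulation points. Section 4 establishes the threshold, and Section 5 treats polyhedral data.

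## 2 The Closed Problem: Decomposition into Convex Cells

For $\varepsilon>0$, the approximation of [1] replaces $\mathbf 1_{[0,\infty)}$ by $\mathbf 1_{(-\varepsilon,\infty)}$ in every term of (1) with $\psi_{ij}<0$. Let $f^\varepsilon$ be the resulting counterpart of $f$. Then

$$
f^\varepsilon\le f,\qquad\text{and for each }x,\quad f^\varepsilon(x)=f(x)\ \text{ for all small }\varepsilon>0.\tag{3}
$$

Let $\phi_{ij}^{k;+}$ be obtained from (2) by keeping only the $k$-th term of the maximum, and $\phi_{ij}^{\ell;-}$ by keeping only the $\ell$-th term of the minimum. Thus $\phi_{ij}^{k;+}\le\phi_{ij}\le\phi_{ij}^{\ell;-}$, with equality at points where the retained terms are active. For a tuple $(\mathbf k,\boldsymbol\ell)=(k_{ij},\ell_{ij})$, put

$$
\chi_{ij}(x,\varepsilon)\triangleq
\begin{cases}\phi_{ij}^{k_{ij};+}(x)&\text{if }\psi_{ij}>0,\\ -\phi_{ij}^{\ell_{ij};-}(x)-\varepsilon&\text{if }\psi_{ij}<0.\end{cases}
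$$

These functions are PA, jointly concave, and nonincreasing in $\varepsilon$. Write $t^\pm=\max(\pm t,0)$. For a binary vector $z=(z_{ij})$, let $v_i(z)\triangleq\sum_j(|\psi_{ij}|z_{ij}-\psi_{ij}^-)$.

An *index* is a tuple $\sigma=(q,\mathbf k,\boldsymbol\ell,z)$; there are finitely many. Its objective is $g_\sigma\triangleq c_q+v_0(z)$, and its *cell* at level $\varepsilon\ge0$ is

$$
C_\sigma(\varepsilon)\triangleq\{x\in P: A_{i\bullet}x+v_i(z)\ge\eta_i\ \text{ for } 1\le i\le I,\quad \chi_{ij}(x,\varepsilon)\ge0\ \text{ if }z_{ij}=1\}.
$$

The cell does not depend on $q$. We call $\sigma$ *proper* if $C_\sigma(\varepsilon)\ne\emptyset$ for some $\varepsilon>0$. We call it *natural* for $(x,\varepsilon)$ if $q,\mathbf k,\boldsymbol\ell$ are active at $x$ and $z_{ij}=\mathbf 1_{[0,\infty)}(\chi_{ij}(x,\varepsilon))$ for all $(i,j)$. A maximum over the empty set is $-\infty$.

**Lemma 1.**

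**(i)** The cells are compact and grow as $\varepsilon$ decreases. For $t\in[0,1]$,
$$(1-t)C_\sigma(\varepsilon)+tC_\sigma(\varepsilon')\subseteq C_\sigma((1-t)\varepsilon+t\varepsilon').$$

**(ii)** For $\varepsilon>0$, $f^\varepsilon(x)=\max\{g_\sigma(x):x\in C_\sigma(\varepsilon)\}$. If this value is finite, every natural index attains it.

**(iii)** $\bar f(x)=\max\{g_\sigma(x):\sigma\text{ proper},\ x\in C_\sigma(0)\}$.

*Proof.* Part (i) follows from the properties of $\chi_{ij}$.

For (ii), recall that $\mathbf 1_{(-\varepsilon,\infty)}(t)=1-\mathbf 1_{[0,\infty)}(-t-\varepsilon)$. Hence, for $x\in C_\sigma(\varepsilon)$, the number $v_i(z)$ is at most the $i$-th approximated Heaviside sum at $x$. For a natural index the two are equal.

The right side of (iii) is u.s.c., and it dominates $f$ by (3) and (ii). It therefore dominates $\bar f$. Conversely, let $x\in C_\sigma(0)$ and $w\in C_\sigma(\varepsilon)$ with $\varepsilon>0$. For $t\in(0,1]$, the point $x_t=x+t(w-x)$ lies in $C_\sigma(t\varepsilon)$, so $f(x_t)\ge g_\sigma(x_t)$. Letting $t\downarrow0$ gives $\bar f(x)\ge g_\sigma(x)$. ∎

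## 3 Iterative Shrinkage without Sign Invariance

### 3.1 The algorithm: full IP and PIP versions

Let $\mathcal M^\delta(x)$ be the set of tuples $(\mathbf k,\boldsymbol\ell)$ whose terms are within $\delta$ of the corresponding maxima and minima in (2) at $x$.

**Algorithm (IDSA with an optional acceptance test).**

*Initialization.* Choose $\rho\ge0$, $\delta>0$, $\bar\delta>0$, a nonincreasing positive sequence $\varepsilon_\nu\to0$, and nonnegative tolerances $\kappa_\nu\to0$. Take $x^0$ with $f^{\varepsilon_0}(x^0)>-\infty$, and let $\sigma_0$ be natural for $(x^0,\varepsilon_0)$. For $\nu=0,1,\dots$, perform two steps.

1. *Main computation.* For each $(\mathbf k,\boldsymbol\ell)\in\mathcal M^\delta(x^\nu)$, start from $\hat x=x^\nu$ and make finitely many passes, at least one, of the following kind.
   - Fix some of the variables $z_{ij}$ at the values $\mathbf 1_{[0,\infty)}(\chi_{ij}(\hat x,\varepsilon_\nu))$. In the first pass, only variables with $|\chi_{ij}(x^\nu,\varepsilon_\nu)|\ge\bar\delta$ may be fixed.
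   - Maximize $c(x)+v_0(z)-\frac\rho2\|x-x^\nu\|^2$ over the other binary variables and over $x$ in the corresponding cell at level $\varepsilon_\nu$. Replace $\hat x$ by the solution.

   Discard a tuple if its first problem is infeasible. Let $\tilde V$ be the largest final value, attained at $\tilde x$ with index $\tilde\sigma$, where $q$ is chosen active at $\tilde x$.

2. *Update.* If $\kappa_\nu>0$, also maximize $g_{\sigma_\nu}(x)-\frac\rho2\|x-x^\nu\|^2$ on $C_{\sigma_\nu}(\varepsilon_\nu)$. If that maximum is at least $\tilde V-\kappa_\nu$, let $x^{\nu+1}$ be a maximizer and keep $\sigma_{\nu+1}=\sigma_\nu$. In all other cases, set $(x^{\nu+1},\sigma_{\nu+1})=(\tilde x,\tilde\sigma)$.

With $\kappa_\nu\equiv0$ and nothing fixed, this is Algorithm 1 of [1]. With $\kappa_\nu\equiv0$ and passes continued to a fixed point, it is Algorithm 2 of [1]. The requirement involving $\bar\delta$ differs in one respect: [1, Theorem 7] imposes it on the last pass for the selected tuple, and we impose it on the first pass for every tuple. Both are met by keeping the fixing thresholds of PIP above $\bar\delta$. For piecewise concave $c$, the optional test costs one convex program.

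We write

$$
d^\nu\triangleq x^{\nu+1}-x^\nu,\qquad \vartheta_\nu\triangleq g_{\sigma_\nu}(x^\nu),\qquad V_\nu\triangleq\vartheta_{\nu+1}-\tfrac\rho2\|d^\nu\|^2.
$$

Let $\Lambda\ge1$ bound all $\|a_{ij}^k\|$ and $\|b_{ij}^\ell\|$, and put $r\triangleq\min(\delta,\bar\delta)/(3\Lambda)$.

**Lemma 2.** The algorithm is well defined and has the following properties.

**(i)** $x^{\nu+1}$ maximizes $g_{\sigma_{\nu+1}}(x)-\frac\rho2\|x-x^\nu\|^2$ on $C_{\sigma_{\nu+1}}(\varepsilon_\nu)$.

**(ii)** $V_\nu\ge f^{\varepsilon_\nu}(x)-\frac\rho2\|x-x^\nu\|^2-\kappa_\nu$ whenever $\|x-x^\nu\|\le r$.

**(iii)** $V_\nu\ge g_{\sigma_\nu}(x)-\frac\rho2\|x-x^\nu\|^2$ whenever $x\in C_{\sigma_\nu}(\varepsilon_\nu)$ and $\|x-x^\nu\|\le r$.

**(iv)** If $\sigma_{\nu+1}\ne\sigma_\nu$, then $\vartheta_{\nu+1}\ge\vartheta_\nu+\kappa_\nu$.

*Proof.* Assume inductively that $x^\nu\in C_{\sigma_\nu}(\varepsilon_\nu)$.

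The optimal values of successive passes do not decrease. Indeed, if $(\hat x,z)$ solves one pass, then the vector with entries $\mathbf 1_{[0,\infty)}(\chi_{ij}(\hat x,\varepsilon_\nu))$ dominates $z$. Together with $\hat x$, it is feasible for the next pass.

Let $\|x-x^\nu\|\le r$ with $f^{\varepsilon_\nu}(x)$ finite, and let $(q,\mathbf k,\boldsymbol\ell,z)$ be natural for $(x,\varepsilon_\nu)$. Since $2\Lambda r<\delta$, we have $(\mathbf k,\boldsymbol\ell)\in\mathcal M^\delta(x^\nu)$. Each $\chi_{ij}$ is $2\Lambda$-Lipschitz in $x$ and $2\Lambda r<\bar\delta$, so $z$ agrees with all values fixed in the first pass. Thus $(x,z)$ is feasible in that pass, and

$$
\tilde V\ge f^{\varepsilon_\nu}(x)-\tfrac\rho2\|x-x^\nu\|^2 .
$$

The choice $x=x^\nu$ shows that some tuple is retained. Since $V_\nu\ge\tilde V-\kappa_\nu$, part (ii) follows.

A solution of a pass is optimal on the cell of its own binary vector. Moreover, $c_q\le c$, with equality at $\tilde x$. This proves (i) and continues the induction.

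If $\kappa_\nu=0$, parts (iii) and (iv) follow from (ii) and Lemma 1(ii). If $\kappa_\nu>0$, they follow from Step 2. ∎

Taking $x=x^\nu$ in (iii) gives

$$
\vartheta_{\nu+1}\ge\vartheta_\nu+\tfrac\rho2\|d^\nu\|^2.\tag{4}
$$

The bounded sequence $\{\vartheta_\nu\}$ therefore increases to a limit $\vartheta_\infty$. If $\rho>0$, then $d^\nu\to0$.

### 3.2 Accumulation points: a necessary and sufficient condition

Call an index $\sigma$ *tight* at $\bar x$ if it is proper, $\bar x\in C_\sigma(0)$, and $g_\sigma(\bar x)=\vartheta_\infty$.

**Theorem 3.** The iterates are feasible to (1), and $\theta(x^\nu)\to\vartheta_\infty$. For every accumulation point $\bar x$, the following statements hold.

**(A)** $\bar f(\bar x)=\vartheta_\infty$, and $\bar f(x)\le\vartheta_\infty+\frac\rho2\|x-\bar x\|^2$ whenever $\|x-\bar x\|<r$.

**(B)** Suppose that $c$ is piecewise concave or that $\rho=0$. Then $\bar x$ is a local maximizer of $\bar f$, and the following are equivalent:

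- (a) $\bar x$ is a local maximizer of (1);
- (b) $f$ is u.s.c. at $\bar x$;
- (c) $\bar x$ is feasible and $\theta(\bar x)=\lim_\nu\theta(x^\nu)$.

**(C)** LSI at $\bar x$ implies (b). If $c$ is constant and $\rho>0$, then the iterates are eventually constant and (c) holds.

*Proof.* (A) Lemma 1(ii) and (3) give $f(x^\nu)\ge\vartheta_\nu$, so the iterates are feasible. Fix $x$ with $\|x-\bar x\|<r$, and take a subsequence converging to $\bar x$. Passing to the limit in Lemma 2(ii) and using (3), we obtain

$$
f(x)\le\vartheta_\infty+\tfrac\rho2\|x-\bar x\|^2 .
$$

The right side is continuous, so the inequality also holds for $\bar f$. Along the subsequence,

$$
\vartheta_\infty\le\liminf f(x^\nu)\le\limsup f(x^\nu)\le\bar f(\bar x)\le\vartheta_\infty .
$$

This proves (A). The argument applies to every convergent subsequence, so $\theta(x^\nu)\to\vartheta_\infty$.

(B) If $\rho=0$, local maximality for $\bar f$ is contained in (A). Suppose that $c$ is piecewise concave. Let $\sigma$ be tight at $\bar x$, and let $x\in C_\sigma(0)$. For small $t>0$, concavity, Lemma 1(iii) and (A) give

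$$
(1-t)\vartheta_\infty+tg_\sigma(x)\le\bar f(\bar x+t(x-\bar x))\le\vartheta_\infty+\tfrac\rho2t^2D^2 .
$$

Subtracting $\vartheta_\infty$, dividing by $t$ and letting $t\downarrow0$ yields

$$
\max_{C_\sigma(0)}g_\sigma=\vartheta_\infty\qquad\text{for every }\sigma\text{ tight at }\bar x.\tag{5}
$$

For any other proper index, either $C_\sigma(0)$ misses a neighborhood of $\bar x$, or $g_\sigma<\vartheta_\infty$ near $\bar x$. Hence $\bar f\le\vartheta_\infty$ near $\bar x$ by Lemma 1(iii).

A function is u.s.c. at each of its local maximizers, so (a) implies (b). Under (b) we have $f(\bar x)=\bar f(\bar x)=\vartheta_\infty$, which is (c). Under (c) we have $f\le\bar f\le f(\bar x)$ near $\bar x$, which is (a).

(C) Under LSI, every negatively weighted term is constant near $\bar x$, while the other terms are u.s.c. The objective and constraint functions are then u.s.c. at $\bar x$, and so is $f$.

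If $c$ is constant, we represent it with $Q=1$. Then $\vartheta_\nu$ takes finitely many values, and (4) forces $d^\nu=0$ for all large $\nu$. ∎

Three examples show the scope of the theorem.

**Example 1.** Maximize $-x$ on $[0,1]$ subject to $-\mathbf 1_{[0,\infty)}(-x)\ge0$. The feasible set is $(0,1]$, and there is no local maximizer. Thus $\bar f$ cannot be replaced by $f$ in the unconditional part of (B).

**Example 2.** On $P=[-\frac14,\frac14]^2$, maximize

$$
-x_1-x_2+2\cdot\mathbf 1_{[0,\infty)}(\min(x_1,x_2))-\mathbf 1_{[0,\infty)}(x_1+x_2),
$$

starting from $x^0=(\frac18,\frac18)$. Here $\vartheta_0=\frac34$, while $\theta\le\frac12$ outside the nonnegative quadrant. The iterates stay in that quadrant, on which $\theta$ is continuous. Condition (c) therefore holds, and the iterates converge to the maximizer $0$. At this point LSI fails and the active pieces are not unique, so neither theorem of [1] certifies it.

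**Example 3.** Let $\rho>0$, $P=[-1,1]$, $c(x)=\rho x^2/4$ and $x^0=0$, with no Heaviside terms. All iterates equal $0$, which is the minimizer of $c$. For $\rho>0$, continuity of $c$ thus gives (A) but not (B). An assumption such as piecewise concavity is also needed in [1, Theorems 6 and 7], which are stated for continuous $c$.

## 4 Convergence of the Iterates: The Shrinkage Threshold

In this section $c$ is piecewise concave and $\rho>0$. Lemma 2(i) and strong concavity give the usual proximal inequality

$$
\|x^{\nu+1}-y\|^2\le\|x^\nu-y\|^2+\tfrac2\rho\big[\vartheta_{\nu+1}-g_{\sigma_{\nu+1}}(y)\big],\qquad y\in C_{\sigma_{\nu+1}}(\varepsilon_\nu).\tag{6}
$$

An accumulation point need not belong to these cells, so it cannot simply be inserted as $y$.

Let $\Sigma$ be the set of indices that occur infinitely often in $\{\sigma_\nu\}$. Then $\sigma_\nu\in\Sigma$ for all large $\nu$. Choose $\hat\varepsilon>0$ with $C_\sigma(\hat\varepsilon)\neq\emptyset$ for all $\sigma\in\Sigma$, and define

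$$
h_\nu\triangleq\vartheta_\infty-\vartheta_\nu,\qquad s_\sigma(\varepsilon)\triangleq\frac1\varepsilon\Big[\vartheta_\infty-\max_{C_\sigma(\varepsilon)}g_\sigma\Big]\quad(\sigma\in\Sigma,\ 0<\varepsilon\le\hat\varepsilon).
$$

**Lemma 4.**

**(i)** For each accumulation point $\bar x$, there is $r_0>0$ such that $\sigma_{\nu+1}$ is tight at $\bar x$ whenever $\nu$ is large and $\|x^\nu-\bar x\|\le r_0$.

**(ii)** Each $s_\sigma$ is nondecreasing, is continuous on $(0,\hat\varepsilon)$, and takes values in a common bounded interval $[0,\bar s]$. In particular, $\lambda_\sigma\triangleq\lim_{\varepsilon\downarrow0}s_\sigma(\varepsilon)$ exists.

**(iii)** If $\varepsilon_\nu=O(1/\nu)$, then $h_\nu=O(1/\nu)$.

*Proof.* (i) Otherwise there is a subsequence with $x^\nu\to\bar x$ on which $\sigma_{\nu+1}$ equals one index $\sigma$ that is not tight. Along it, $x^{\nu+1}\to\bar x$, $x^{\nu+1}\in C_\sigma(\varepsilon_\nu)\subseteq C_\sigma(0)$, and $g_\sigma(x^{\nu+1})\to\vartheta_\infty$. Hence $\sigma$ is tight, a contradiction.

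(ii) The same limit argument shows that each $\sigma\in\Sigma$ is tight at some accumulation point. By (5) and Lemma 1(i), the function $\varepsilon\mapsto\vartheta_\infty-\max_{C_\sigma(\varepsilon)}g_\sigma$ is finite, nonnegative and convex on $[0,\hat\varepsilon]$, and it vanishes at $0$. The assertions follow.

(iii) Let $\nu$ be large and $t=2/(\nu+1)$. Apply Lemma 2(iii) at $(1-t)x^\nu+tw$, where $w$ maximizes $g_{\sigma_\nu}$ on $C_{\sigma_\nu}(\varepsilon_\nu)$. This gives

$$
h_{\nu+1}\le(1-t)h_\nu+t\bar s\varepsilon_\nu+\tfrac\rho2t^2D^2 .
$$

Consequently, $\nu(\nu+1)h_{\nu+1}\le(\nu-1)\nu h_\nu+2\bar s\nu\varepsilon_\nu+2\rho D^2$. Summing proves the claim. ∎

### 4.1 Sufficient conditions

**Theorem 5.** Let $c$ be piecewise concave and $\rho>0$. The whole sequence $\{x^\nu\}$ converges to a local maximizer of $\bar f$ in each of the following cases.

**(A)** $\varepsilon_\nu=O(1/\nu)$ and $\nu\kappa_\nu\to\infty$. In this case $\sigma_\nu$, and hence the vector of binary variables, is eventually constant.

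**(B)** $W\triangleq\sup_{N\ge3}\sum_{N\le\nu\le N\log N}\varepsilon_\nu$ is finite. This holds if $\{\varepsilon_\nu\}$ is summable or if $\varepsilon_\nu=O(1/(\nu\log\log\nu))$. The choice $\kappa_\nu\equiv0$ is allowed.

**(C)** $\kappa_\nu\equiv0$ and some accumulation point satisfies LSI.

*Proof.* Fix an accumulation point, chosen to satisfy LSI in case (C), and translate it to the origin. By Theorem 3, it suffices to prove $x^\nu\to0$.

**(A)** By Lemma 2(iv), a change of index at iteration $\nu$ requires $h_\nu\ge\kappa_\nu$. Lemma 4(iii) excludes this for large $\nu$. Thus $\sigma_\nu$ is eventually a single index $\sigma$, which is tight at $0$.

Write $C=C_\sigma$, $G=\vartheta_\infty-g_\sigma$ and $\lambda=\lambda_\sigma$. For large $\nu$,

$$
S_\nu\triangleq G(x^{\nu+1})/\varepsilon_\nu\ge s_\sigma(\varepsilon_\nu)\ge\lambda .
$$

The function $G$ is convex, $G(0)=0$, and $0\in C(0)$. Therefore

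$$
w\in C(\varepsilon),\ p\in[0,1]\quad\Longrightarrow\quad pw\in C(p\varepsilon)\ \text{ and }\ G(pw)\le pG(w).\tag{7}
$$

Choose $\gamma>0$ such that $\gamma(\nu+1)\varepsilon_\nu\le\frac14$ for all $\nu$, and fix $\zeta>0$. Starting from a suitable iteration $N$, we construct comparison points $y^\nu\in C(\varepsilon_\nu)$ and numbers $T_\nu\ge\lambda$, $R_\nu>0$ and $\pi_\nu\in[0,\frac12]$ with

$$
G(y^\nu)\le T_\nu\varepsilon_\nu,\qquad\|y^\nu\|\le\pi_\nu R_\nu,\qquad\|x^\nu-y^\nu\|\le(1-\pi_\nu)R_\nu .\tag{8}
$$

To start, take $\varepsilon'>0$ and $w'\in C(\varepsilon')$ with $G(w')\le(\lambda+\zeta^2)\varepsilon'$. Choose a large $N$ such that $\varepsilon_N\le\varepsilon'$, $\|x^N\|\le\zeta$, and $y^N\triangleq(\varepsilon_N/\varepsilon')w'$ has norm at most $\zeta$. By (7), the conditions (8) hold with $T_N=\lambda+\zeta^2$, $R_N=4\zeta$ and $\pi_N=\frac14$.

Suppose that the construction has reached iteration $\nu$. We continue it in three steps.

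*Enlarge the radius.* Put

$$
e_\nu=\varepsilon_\nu(T_\nu-S_\nu)^+,\qquad R_{\nu+1}^2=R_\nu^2+8e_\nu/\rho .
$$

Using (6) and $(1-\pi_\nu)^2\ge\frac14$, we obtain

$$
\|x^{\nu+1}-y^\nu\|^2\le(1-\pi_\nu)^2R_\nu^2+2e_\nu/\rho\le(1-\pi_\nu)^2R_{\nu+1}^2 .
$$

In particular, $\|x^{\nu+1}\|\le R_{\nu+1}$.

*Move the comparison point toward the iterate.* Let $t=\gamma\varepsilon_\nu$ if $S_\nu<T_\nu$, and $t=0$ otherwise. Define

$$
w=(1-t)y^\nu+tx^{\nu+1},\qquad T_{\nu+1}=(1-t)T_\nu+tS_\nu,\qquad\pi'=(1-t)\pi_\nu+t .
$$

By convexity, $w\in C(\varepsilon_\nu)$ and $G(w)\le T_{\nu+1}\varepsilon_\nu$. We also have

$$
\lambda\le T_{\nu+1}=T_\nu-\gamma e_\nu,\tag{9}
$$

together with $\|w\|\le\pi'R_{\nu+1}$ and $\|x^{\nu+1}-w\|\le(1-\pi')R_{\nu+1}$.

*Pass to the next level.* With $p=\varepsilon_{\nu+1}/\varepsilon_\nu$, set $y^{\nu+1}=pw$ and $\pi_{\nu+1}=p\pi'$. By (7), $y^{\nu+1}\in C(\varepsilon_{\nu+1})$, and the first two inequalities in (8) hold at $\nu+1$. The third follows from

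$$
\|x^{\nu+1}-pw\|\le p\|x^{\nu+1}-w\|+(1-p)\|x^{\nu+1}\|\le(1-p\pi')R_{\nu+1}.
$$

Finally, $\pi_{\nu+1}/\varepsilon_{\nu+1}=\pi'/\varepsilon_\nu\le\pi_\nu/\varepsilon_\nu+\gamma$. Summing from $N$ gives

$$
\pi_{\nu+1}\le\pi_N\frac{\varepsilon_{\nu+1}}{\varepsilon_N}+\gamma(\nu+1-N)\varepsilon_{\nu+1}\le\frac12 .
$$

This completes the induction.

By (9), $\sum_{\nu\ge N}e_\nu\le\zeta^2/\gamma$. Hence

$$
\|x^\nu\|^2\le R_\nu^2\le\Big(16+\frac8{\rho\gamma}\Big)\zeta^2\qquad\text{for all }\nu\ge N.
$$

Since $\gamma$ does not depend on $\zeta$, we conclude that $x^\nu\to0$.

**(B)** For $N\ge8$ we have $N\varepsilon_{2N}\le W$. Hence $\nu\varepsilon_\nu\le B$ for some constant $B$, and $h_\nu=O(1/\nu)$. Put $\Gamma_\nu=\log^2\nu$, so that $\Gamma_\nu\varepsilon_\nu\to0$. We consider only $\nu\ge\nu_0$, with $\nu_0$ large.

Suppose that $\|x^\nu\|\le r_0$. Then $\sigma=\sigma_{\nu+1}$ is tight at $0$. Let $w$ maximize $g_\sigma$ on $C_\sigma(\Gamma_\nu\varepsilon_\nu)$, and put $y=w/\Gamma_\nu$. As in (7),

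$$
y\in C_\sigma(\varepsilon_\nu),\qquad\|y\|\le D/\Gamma_\nu,\qquad g_\sigma(y)\ge\vartheta_\infty-\varepsilon_\nu s_\sigma(\Gamma_\nu\varepsilon_\nu).
$$

Also, $\vartheta_{\nu+1}\le\vartheta_\infty-\varepsilon_\nu s_\sigma(\varepsilon_\nu)$. Expanding the squares in (6) yields $\|x^{\nu+1}\|^2\le\|x^\nu\|^2+E_\nu$, where

$$
E_\nu\triangleq\frac{2D\|d^\nu\|}{\Gamma_\nu}+\frac2\rho\sum_{\tau\in\Sigma}\varepsilon_\nu\big[s_\tau(\Gamma_\nu\varepsilon_\nu)-s_\tau(\varepsilon_\nu)\big]\ge0 .
$$

We claim that $\sum_{\nu\ge\nu_0}E_\nu<\infty$. By (4) and the Cauchy–Schwarz inequality,

$$
\sum_{2^m\le\nu<2^{m+1}}\|d^\nu\|\le\big(2^{m+1}h_{2^m}/\rho\big)^{1/2}=O(1).
$$

The first term of $E_\nu$ thus contributes $O(m^{-2})$ on the $m$-th block, and it is summable.

For the second term, Tonelli's theorem gives

$$
\sum_{\nu\ge\nu_0}\varepsilon_\nu\big[s_\tau(\Gamma_\nu\varepsilon_\nu)-s_\tau(\varepsilon_\nu)\big]=\int_{(0,\hat\varepsilon)}U(t)\,ds_\tau(t),
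$$

where $U(t)$ is the sum of $\varepsilon_\nu$ over those $\nu\ge\nu_0$ with $\varepsilon_\nu\le t\le\Gamma_\nu\varepsilon_\nu$. The measure $ds_\tau$ has mass at most $\bar s$, so it suffices to bound $U$.

Suppose that $U(t)>0$, and let $N=\lceil1/t\rceil$. This number is large because $\nu_0$ is large. The terms with $\nu<N$ contribute at most $t(N-1)\le1$. The other terms satisfy $\nu/\log^2\nu\le BN$, and hence $\nu\le N\log^3N$. The integers from $N$ to $N\log^3N$ are covered by three windows of the form $[N',N'\log N']$. Thus $U(t)\le1+3W$, which proves the claim.

Given $\zeta\in(0,r_0)$, choose $N\ge\nu_0$ with $\|x^N\|^2+\sum_{\nu\ge N}E_\nu\le\zeta^2$. By induction, $\|x^\nu\|\le\zeta$ for all $\nu\ge N$.

**(C)** Let $\nu$ be large and $x^\nu$ close to $0$. Take an index $\sigma=(q,\mathbf k,\boldsymbol\ell,z)$ that is natural for $(x^{\nu+1},\varepsilon_\nu)$. Then

$$
\vartheta_{\nu+1}\le g_\sigma(x^{\nu+1})\le\theta(x^{\nu+1}).
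$$

Both bounds tend to $\vartheta_\infty$, so the proof of Lemma 4(i) shows that $\sigma$ is tight at $0$. Since $\|d^\nu\|<r$, Lemma 2(ii) shows that $x^{\nu+1}$ maximizes $g_\sigma(x)-\frac\rho2\|x-x^\nu\|^2$ locally on $C_\sigma(\varepsilon_\nu)$. By concavity it does so globally.

If $\psi_{ij}<0$ and $z_{ij}=1$, then $\phi_{ij}(x^{\nu+1})<0$. LSI and continuity force $\phi_{ij}(0)<0$. A piece that is active sufficiently near $0$ is also active at $0$, so $\chi_{ij}(0,\varepsilon_\nu)=-\phi_{ij}(0)-\varepsilon_\nu\ge0$ for large $\nu$. The remaining constraints of the cell do not involve $\varepsilon$. Therefore $0\in C_\sigma(\varepsilon_\nu)$.

The proximal inequality for $\sigma$ with $y=0$, together with (5), now gives $\|x^{\nu+1}\|\le\|x^\nu\|$. Since $0$ is an accumulation point, $x^\nu\to0$. ∎

### 4.2 Necessity of the rate $O(1/\nu)$

**Theorem 6.** Let $\rho>0$, and let $\{\varepsilon_\nu\}$ be a nonincreasing positive sequence with $\varepsilon_\nu\to0$ and $\sup_\nu\nu\varepsilon_\nu=\infty$. There are an instance of (1) and a starting point for which $\{x^\nu\}$ does not converge, whatever tolerances and fixing rules are used. In this instance $P$ is a rectangle in $\mathbb R^2$, $c$ is concave and Lipschitz, and there is a single Heaviside term.

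*Proof.* Choose integers $0=M_1<N_1<M_2<N_2<\cdots$ successively so that

$$
(N_m-M_m)\,\varepsilon_{N_m}\ge8\rho\,4^m,\qquad\varepsilon_{M_{m+1}}\le t_m\triangleq\varepsilon_{N_m}/4 .
$$

Write $x=(u,y)$, let $P=[0,\varepsilon_0]\times[-1,1]$, and define

$$
H(u,y)=\sup_{m\ge1}\,4^{-m}\big[u-t_m(2+(-1)^my)\big],\qquad c(u,y)=-\rho\varepsilon_0u-H(u,y).
$$

The function $H$ is convex, Lipschitz, and nondecreasing in $u$. Impose the constraint $-\mathbf 1_{[0,\infty)}(-u)\ge0$, and start at $(\varepsilon_0,0)$.

The only nonempty cell at level $\varepsilon_\nu$ is $P\cap\{u\ge\varepsilon_\nu\}$. By Lemma 2(i), $x^{\nu+1}$ maximizes $c(x)-\frac\rho2\|x-x^\nu\|^2$ on this set. That function is strictly decreasing in $u$ there, because $u^\nu\le\varepsilon_0$. Hence $u^{\nu+1}=\varepsilon_\nu$.

Let $M_m\le\nu<N_m$ and $|y|\le1$. In the supremum defining $H(\varepsilon_\nu,y)$:

- each term with index $j<m$ is nonpositive, because $\varepsilon_\nu\le t_j$;
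- each term with index $j>m$ is at most $4^{-m-1}\varepsilon_\nu$;
- the $m$-th term is at least $4^{-m}(\varepsilon_\nu-3t_m)\ge4^{-m-1}\varepsilon_\nu$.

The $m$-th term therefore attains the supremum for every $y\in[-1,1]$. It follows that $y^{\nu+1}$ is the projection of $y^\nu+(-1)^m4^{-m}t_m/\rho$ onto $[-1,1]$. Since $(N_m-M_m)4^{-m}t_m/\rho\ge2$, we obtain $y^{N_m}=(-1)^m$ for all $m$. ∎

Take, for example, $\kappa_\nu=(\nu+1)^{-1/2}$. By Theorems 5(A) and 6, *the iterates converge on every piecewise concave instance if and only if $\varepsilon_\nu=O(1/\nu)$*. In particular, the shrinkage sequence need not be summable.

## 5 Refinement: The Polyhedral A-HSCOP

The objective in Theorem 6 has infinitely many affine pieces. With finitely many, neither a rate condition nor the acceptance test is needed. We use Hoffman's bound [15]: for each matrix $F$ there is a constant $\mu_F$ such that

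$$
\operatorname{dist}(x,\{y:Fy\le b\})\le\mu_F\|(Fx-b)^+\|
$$

for all $x$ and all $b$ for which the set is nonempty.

**Theorem 7.** Let $P$ be a polytope, let each $c_q$ be concave and PA, and let $\rho>0$ and $\kappa_\nu\equiv0$. The following statements hold for every shrinkage sequence.

**(A)** $\sum_{\nu\ge N}\|d^\nu\|=O(\varepsilon_{N-1}+\sqrt{\varepsilon_N})$. Hence $x^\nu$ converges to a local maximizer $x^\infty$ of $\bar f$.

**(B)** The point $x^\infty$ is a local maximizer of (1) if and only if $x^\nu=x^\infty$ for all large $\nu$.

**(C)** If in addition $\varepsilon_{\nu-1}^2/\varepsilon_\nu\to0$, there are constants $\lambda,\mu\ge0$ such that, for all large $\nu$,

$$
\theta(x^{\nu+1})=\bar f(x^\infty)-\lambda\varepsilon_\nu,\qquad\|x^{\nu+1}-x^\infty\|\le\mu\varepsilon_\nu .
$$

*Proof.* Each cell is defined by linear inequalities with a fixed matrix and a right side affine in $\varepsilon$. Let $Z_\sigma(\varepsilon)$ be the set of maximizers of $g_\sigma$ on $C_\sigma(\varepsilon)$.

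By Lemma 2(i), $\rho d^\nu$ lies in the superdifferential of $g_{\sigma_{\nu+1}}$ at $x^{\nu+1}$ minus the normal cone of $C_{\sigma_{\nu+1}}(\varepsilon_\nu)$ at that point. Only finitely many sets arise in this way, and all are closed. Since $d^\nu\to0$, the set in question contains $0$ for all large $\nu$. Thus $x^{\nu+1}\in Z_{\sigma_{\nu+1}}(\varepsilon_\nu)$.

The value of a linear program is PA in its right side. After reducing $\hat\varepsilon$, we may therefore assume that $s_\sigma\equiv\lambda_\sigma$ on $(0,\hat\varepsilon]$ for all $\sigma\in\Sigma$. Then

$$
Z_\sigma(\varepsilon)=\{x\in C_\sigma(\varepsilon):g_\sigma(x)\ge\vartheta_\infty-\lambda_\sigma\varepsilon\}.
$$

Hoffman's bound gives a constant $\mu$ such that $\operatorname{dist}(x,Z_\sigma(\varepsilon))\le\mu|\varepsilon'-\varepsilon|$ whenever $\sigma\in\Sigma$, $\varepsilon,\varepsilon'\in(0,\hat\varepsilon]$ and $x\in Z_\sigma(\varepsilon')$.

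Put $\lambda_\nu=\lambda_{\sigma_\nu}$ and $\Delta_\nu=\varepsilon_{\nu-1}-\varepsilon_\nu$. For large $\nu$ we have $h_\nu=\lambda_\nu\varepsilon_{\nu-1}$. Applying Lemma 2(iii) at the projection of $x^\nu$ onto $Z_{\sigma_\nu}(\varepsilon_\nu)$ gives

$$
(\lambda_{\nu+1}-\lambda_\nu)\varepsilon_\nu+\tfrac\rho2\|d^\nu\|^2\le\tfrac\rho2\mu^2\Delta_\nu^2 .\tag{10}
$$

If $\lambda_\nu$ increases only finitely often, it is eventually constant, since it takes finitely many values. In that case (10) yields

$$
\sum_{\nu\ge N}\|d^\nu\|\le\mu\varepsilon_{N-1}\qquad\text{for all large }N.\tag{11}
$$

(A) Let $\omega_\nu=(\lambda_{\nu+1}-\lambda_\nu)\sqrt{\varepsilon_\nu}$. Because $\lambda_\nu$ takes finitely many values, $\omega_\nu^2$ and $|\lambda_{\nu+1}-\lambda_\nu|\varepsilon_\nu$ are within constant factors of each other. Hence (10) implies

$$
\omega_\nu^+=O(\Delta_\nu),\qquad\|d^\nu\|=O(\Delta_\nu+\omega_\nu^-).
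$$

Summation by parts gives $\big|\sum_{\nu=N}^{N'}\omega_\nu\big|\le\bar s\sqrt{\varepsilon_N}$ for all $N'\ge N$. Therefore

$$
\sum_{\nu\ge N}\omega_\nu^-\le\sum_{\nu\ge N}\omega_\nu^++\bar s\sqrt{\varepsilon_N}=O(\varepsilon_{N-1}+\sqrt{\varepsilon_N}).
$$

Together with Theorem 3, this proves (A).

(B) An eventually constant sequence satisfies condition (c) of Theorem 3, so its limit is a local maximizer of (1).

Conversely, let $x^\infty$ be a local maximizer. By Theorem 3 and (3), $f^{\varepsilon_\nu}(x^\infty)=\vartheta_\infty$ for large $\nu$. Put $\xi_\nu=\|x^\nu-x^\infty\|$. Lemma 2(ii), applied at iteration $\nu-1$ with $x=x^\infty$, and the bound $\|d^{\nu-1}\|\ge|\xi_{\nu-1}-\xi_\nu|$ give

$$
\lambda_\nu\varepsilon_{\nu-1}=h_\nu\le\tfrac\rho2\big(\xi_{\nu-1}^2-\|d^{\nu-1}\|^2\big)\le\rho\,\xi_{\nu-1}\xi_\nu .\tag{12}
$$

We claim that $\xi_\nu=O(\varepsilon_{\nu-1})$ along a subsequence. If $\lambda_\nu$ increases only finitely often, this follows from (11). Otherwise, (10) gives $\sqrt{\varepsilon_\nu}=O(\varepsilon_{\nu-1})$ at the infinitely many $\nu$ with $\lambda_{\nu+1}>\lambda_\nu$, and the claim follows from (A).

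Along this subsequence, (12) gives $\lambda_\nu=O(\xi_{\nu-1})\to0$. Hence $\lambda_\nu=0$, and so $h_\nu=0$, for some large $\nu$. By (4), all later steps vanish.

(C) The added hypothesis and (10) exclude $\lambda_{\nu+1}>\lambda_\nu$ for large $\nu$. Thus $\lambda_\nu$ is eventually a constant $\lambda$, and (11) gives the distance estimate.

Since $\kappa_\nu\equiv0$, the piece $c_q$ in $\sigma_\nu$ is active at $x^\nu$. The difference $\theta(x^\nu)-\vartheta_\nu$ therefore takes finitely many values. It tends to zero by Theorem 3, so it eventually vanishes. Consequently, $\theta(x^{\nu+1})=\vartheta_\infty-\lambda\varepsilon_\nu$ for large $\nu$. ∎

On polyhedral data, the LSI hypothesis of [1] thus holds only for runs that become constant after finitely many iterations. Example 2 shows that such runs also occur without it.

## 6 Summary

For piecewise concave $c$, the accumulation points of the full IP and PIP versions of IDSA locally maximize the u.s.c. hull of the A-HSCOP, with no sign or uniqueness condition. They solve the given problem locally exactly when they are feasible and attain the limiting objective value. With the acceptance test, $\varepsilon_\nu=O(1/\nu)$ is necessary and sufficient for the iterates to converge on all instances. For polyhedral data every shrinkage sequence gives convergence, and local optimality is equivalent to finite termination.

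One case remains open. Without the test, and for nonpolyhedral data, our necessary and sufficient rates differ by a factor $\log\log\nu$. The proof of Theorem 5(A) closes this gap for every run whose index $\sigma_\nu$ changes only finitely often. We do not know whether it can be closed for all runs.
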